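# Tight Bounds for Clustering with Short-Term Memory in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the neural clustering problem of Hitron, Lynch, Musco and Parter (ITCS 2020). A stochastic spiking network receives a stream of high-dimensional patterns. In every window of $t_m$ rounds, the patterns lie within relative distance $\Delta/\alpha$ of $k$ centers that are $\Delta$ apart. With probability $1-\delta$, the network must give each cluster its own output neuron. The known construction has size and processing time polynomial in $1/\Delta$, and takes $\alpha$ polylogarithmic in $1/\Delta$.

For every constant $\alpha>4$ we give a network with $O(k\log(t_m/\delta)+\log(1/\Delta))$ auxiliary neurons and processing time $O(\log^2(1/\Delta))$. Both costs improve exponentially in their dependence on $\Delta$, and the time no longer depends on $t_m$ or $\delta$. We prove that this size is optimal up to a constant factor when the dimension is large and the window is long compared with $k$ and the processing time. We also show that the problem is in general unsolvable for $\alpha\le4$. Finally, we give networks with constant processing time, and show that for a fixed processing time $t$ the optimal size grows as $\Delta^{-\Theta(1/t)}$.

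**Keywords and phrases** spiking neural networks, clustering, sketching, self-stabilization, noise sensitivity, lower bounds

## 1 Introduction

This paper asks how many neurons it takes to recognize a recently seen stimulus. A network with $n$ inputs and $k\ll n$ outputs is shown one firing pattern after another, and answers each by firing a single output. Similar patterns should get the same answer and dissimilar patterns different answers. The synaptic weights never change, so whatever the network remembers must be held in its ongoing activity.

Hitron, Lynch, Musco and Parter [6] formalized this task as the *neural clustering problem*, motivated in part by novelty detection in the fruit fly [4]. They solved it with a network whose size and speed do not depend on $n$. Both costs do grow polynomially as the clusters move closer together. We show that logarithmic growth in size suffices, and we determine the optimal number of neurons.

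### 1.1 Our Results

We use the stochastic spiking model of [11, 6], recalled in Section 2. The two costs are the number of auxiliary neurons and the *persistence time* $t_p$, the number of rounds for which an input must be held.

**The Neural Clustering Problem.** As in [6], a *pattern* is a vector in $\{0,1\}^n$ with exactly $p\geq 1$ ones. The relative distance of two patterns is $\mathcal{RD}(X,X')=\|X-X'\|_1/p$. A *window* is a set of $t_m$ consecutive rounds. Throughout, $\Delta\in(0,2]$, $\delta\in(0,1/2]$, and $\log x$ stands for $\max\{1,\log_2x\}$.

▶ **Definition 1** (Input Condition [6]). *A sequence of patterns $Z_0,Z_1,\dots$ is* well-behaved *if:*

- *For every window $W$ there are $k$ patterns, called* centers*, with pairwise relative distance at least $\Delta$, such that each $Z_t$ with $t\in W$ is within relative distance $\Delta/\alpha$ of a center.*
- *Whenever $Z_t\ne Z_{t-1}$, we have $Z_t=\dots=Z_{t+t_p}$.*

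Call a round $\tau\ge t_p$ *settled for $W$* if $Z_{\tau-t_p}=\dots=Z_\tau$ and the interval $[\tau-t_p,\tau]$ meets $W$.

▶ **Definition 2** (Clustering Network [6]). *A network* solves the clustering problem *if, for every well-behaved sequence and every window $W$, the following hold together with probability at least $1-\delta$, for all rounds $\tau,\tau'$ settled for $W$:*

- *Exactly one output fires in round $\tau$.*
- *If $\mathcal{RD}(Z_\tau,Z_{\tau'})\ge\Delta$, different outputs fire in rounds $\tau$ and $\tau'$.*
- *If $\mathcal{RD}(Z_\tau,Z_{\tau'})\le\Delta/\alpha$, the same output fires in both rounds.*

The probability is over the random weights and the spiking noise. Settled rounds make the requirement of [6] explicit at the two ends of the window. Our lower bounds use only presentations that begin and are answered inside the first window, so they do not depend on this convention.

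Our main result is the following. Here and below, hidden constants depend only on $\alpha$.

▶ **Theorem 3.** *Fix any constant $\alpha>4$. For all $n,p,k,t_m,\Delta,\delta$, the clustering problem is solved by each of the following.*

*(a) A network with $O\big(k\log(t_m/\delta)+\log(1/\Delta)\big)$ auxiliary neurons and $t_p=O\big(\log(1/\Delta)+\log^2(1/\Delta)/k\big)$.*

*(b) For any integer $d\ge1$, a network with $O\big((k+d\,\Delta^{-1/(2d)})\log(t_m/\delta)\big)$ auxiliary neurons and $t_p=O(d)$.*

The table compares these bounds with Theorem 3 of [6]. In it, $\Lambda=\log(t_m/\delta)$.

| | Auxiliary neurons | Persistence time | Closeness $\alpha$ |
|---|---|---|---|
| [6], as stated | $O(\Delta^{-3/2}\log^3(1/\Delta)\log(1/\delta)\,\Lambda)$ | $O(\Delta^{-1}\log^2(1/\Delta)\,\Lambda)$ | $O(\log^4(1/\Delta))$ |
| Theorem 3(a) | $O(k\Lambda+\log(1/\Delta))$ | $O(\log^2(1/\Delta))$ | any constant $>4$ |
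| Theorem 3(b), $d=1$ | $O((k+\Delta^{-1/2})\Lambda)$ | $O(1)$ | any constant $>4$ |

The size stated in [6] shows no dependence on $k$. However, the last module of that network uses a further $\widetilde\Theta(k\Lambda/\sqrt\Delta)$ neurons [6, Theorem 14]. Our next theorem shows that a term of order $k\Lambda$ is unavoidable.

**Lower Bounds.** These hold for every architecture and every distribution of real weights.

▶ **Theorem 4.** *For every constant $\alpha>4$ there is a constant $C_\alpha$ with the following property. Let $k\ge2$, $\Delta\le1/2$, $\delta\le1/10$, $t_m/\delta\ge C_\alpha$, $p\ge C_\alpha\log(t_m/\delta)/\Delta$ and $n\ge(k+2)p$. Suppose a network with $N$ auxiliary neurons solves the clustering problem.*

*(a) If $t_m\ge2k(t_p+1)^2$, then $N=\Omega\big(k\log(t_m/\delta)+\log(1/\Delta)\big)$.*

*(b) If $t_m\ge2(t_p+1)$, then $N+k\ge\Delta^{-1/(4t_p+2)}/(16t_p+8)$.*

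The condition in (a) ensures that a window has room for many presentations. The network of Theorem 3(a) satisfies it once $t_m$ exceeds a constant times $k\log^4(1/\Delta)$. Its size is then optimal, up to a constant factor, among all networks that satisfy it.

The two parts (b) agree up to the constant in the exponent. In particular, if $k$ and $\log(t_m/\delta)$ are polylogarithmic in $1/\Delta$, then the least persistence time that allows polylogarithmic size is $\Theta(\log(1/\Delta)/\log\log(1/\Delta))$. Observation 15 shows that the condition $\alpha>4$ cannot be relaxed.

**The Construction.** The network has three layers. The first counts the active inputs in random subsets, and the parities of these counts form a short sketch. The second extracts the parities by a digit-by-digit search. Its working memory is shared among the counts, which makes the $\log(1/\Delta)$ term additive. The third keeps $k$ sketches in a move-to-front list.

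Over an infinite execution the noise eventually corrupts every neuron. All three layers are therefore built to recover from an arbitrary state.

### 1.2 Comparison to Previous Work

#### 1.2.1 Clustering and Sketching in Spiking Networks

The network of [6] combines random projection, winner-take-all competition on firing rates, and memory modules that decay at random. We know of no later improvement to its bounds. We keep its model and its assumption that all patterns have equal weight. Our network does not try to mirror a known biological circuit. It reassigns an old output when a new cluster needs one, rather than after a set time, so it needs neither decaying memories nor timers [8].

The closest later work is by Hitron, Musco and Parter [7], who implement streaming algorithms in spiking networks. They write a membrane potential in binary by successive comparisons, and take the last bit to get a pairwise independent hash function [7, Lemmas 12 and 15]. Our second layer rests on the same idea. We apply it to a clipped version of the distance-sensitive parity sketch of Kushilevitz, Ostrovsky and Rabani [10].

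Two other ingredients are classical. Accepting a reading only when two consecutive passes agree is the double collect of Afek et al. [1]. For move-to-front lists, see Sleator and Tarjan [16].

#### 1.2.2 Connections to Threshold Circuits

Siu, Roychowdhury and Kailath [15] compute the parity of $m$ bits on almost all inputs in depth $d+1$ with $O(dm^{1/(2d)})$ threshold gates. Chen, Santhanam and Srinivasan [3] prove a nearly matching lower bound by applying Peres' noise sensitivity theorem [13] under repeated random restrictions. The two parts (b) above carry this tradeoff over to clustering, with $1/\Delta$ in the role of $m$. Our proof of Theorem 4(b) adapts the argument of [3] to recurrent stochastic networks.

#### 1.2.3 Connections to Space Lower Bounds

Space lower bounds are known for distance-sensitive Bloom filters [5] and for sketches with small error probability [9, 12]. Clustering differs in that a window contains only $k$ clusters, so the network cannot be tested on many unrelated patterns. We obtain the factor $\log t_m$ from repeated perturbations of the same centers. The tool is the Chebyshev expansion of powers of a Markov chain, used by Carne [2] and by Sachdeva and Vishnoi [14].

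## 2 Computational Model and Preliminaries

**The SNN Model.** A network has $n$ input neurons, $k$ output neurons $q_1,\dots,q_k$, and $N$ auxiliary neurons. It has real synaptic weights $w(v,u)$ and biases $\beta(u)\ge0$. These may be drawn at random before the execution, independently of the input sequence. Inputs have no incoming synapses. The outgoing weights of each neuron are either all nonnegative or all nonpositive.

Write $u^t=1$ if $u$ fires in round $t$, and $u^t=0$ otherwise. The inputs fire according to $Z_t$. Every other neuron is silent in round $0$. In round $t\ge1$ it fires, independently given the past, with probability
$$\frac1{1+e^{-\mathrm{pot}(u,t)/\lambda}},\qquad\text{where}\qquad \mathrm{pot}(u,t)=\sum_vw(v,u)\,v^{t-1}-\beta(u),$$
and $\lambda>0$ is the temperature. The *configuration* is the firing vector of the $N+k$ non-input neurons. A neuron *errs* if it fires at negative potential or is silent at positive potential.

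**Threshold Machines.** We describe our network through a deterministic device. A *gate* tests a linear inequality with integer coefficients. A *machine* is a constant-depth circuit of gates. In each *step* it maps a binary state and a pattern to a new state and $k$ output bits. We require that the pattern enters with nonnegative weights, and only at gates of one level. The *size* of a machine is its number of gates plus its number of state and output bits.

By inserting copy gates, at a constant-factor cost, we may assume that there are $c\ge2$ levels, each reading only the previous level (and, for one level, the pattern). Level $1$ reads the state. Level $c$ holds the new state and the output.

▶ **Lemma 5** (Simulation). *For every machine of size $G$ and every $\varepsilon>0$, there is a network with $O(G)$ auxiliary neurons in which each neuron errs with probability at most $\varepsilon$ per round, and which has the following property. If no neuron errs in rounds $t_0+1,\dots,t_1$, then there are a round $t_s\in[t_0,t_0+c]$ and a run of the machine from some state such that, up to round $t_1$:*

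- *Step $i\ge0$ reads the pattern of one of the rounds in $[t_s+ic,\ t_s+(i+1)c)$. We say that the step* occupies *these rounds.*
- *The neurons $q_1,\dots,q_k$ display the output of step $i$ in the $c$ rounds starting at $t_s+(i+1)c+2$.*

*If $t_0=0$, then $t_s=0$ and the run starts from the all-zero state.*

The proof is in Appendix A.1.

**Unary Registers.** A *unary register* with range $\{0,\dots,r-1\}$ consists of $r-1$ bits, and its value is the number of ones. Thus every setting of its bits is legal. Comparing the value with a constant takes $O(1)$ gates. Incrementing it modulo $r$ takes $O(r)$ gates and constant depth: the new $j$th bit is $1$ exactly when the old value lies in $[j-1,r-2]$.

Sections 3–5 build the machine and prove Theorem 3. Section 6 proves the lower bounds.

## 3 Layer 1: Random Parity Sketching

Fix a window and its centers. Since $\alpha>4$, each pattern in the window is within $\Delta/\alpha$ of exactly one center, which defines its *cluster*. Patterns in the same cluster have relative distance at most $2\Delta/\alpha$. Patterns in different clusters have relative distance at least $(1-2/\alpha)\Delta$, which is larger. This layer turns that gap into a constant gap between short bit strings.

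**Layer Description.** Define the constants
$$\pi_0=\frac{1-e^{-2/\alpha}}2,\qquad\pi_1=\frac{1-e^{-(1-2/\alpha)}}2,\qquad\gamma=\frac{\pi_1-\pi_0}6>0,\qquad\theta=\pi_0+3\gamma .$$
Let $\ell$ be an integer with $\ell\ge\ell_0:=\lceil\ln(2t_m^2/\delta)/(2\gamma^2)\rceil$. Draw sets $S_1,\dots,S_\ell\subseteq[n]$, placing each index in each set independently with probability
$$\rho=\frac{1-e^{-1/(\Delta p)}}2 .$$
Let $C_i(X)=\sum_{j\in S_i}X(j)$. For every pattern $X$, this count is binomial with mean $\mu=\rho p\le1/(2\Delta)$.

Put $\nu=\sqrt{\mu/\gamma}$ and $a=\lfloor\mu-\nu\rfloor$. Given an integer $d\ge1$, let $B$ be the least positive even integer with $B^d\ge2\nu+2$. Then $B=O(\Delta^{-1/(2d)})$. Define the *clipped count* and the *sketch* $\phi(X)\in\{0,1\}^\ell$ by
$$v_i(X)=\min\big\{\max\{C_i(X)-a,\,0\},\ B^d-1\big\},\qquad\phi_i(X)=v_i(X)\bmod2 .$$
Two strings in $\{0,1\}^\ell$ *match* if they differ in at most $\theta\ell$ positions.

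**Layer Analysis.**

▶ **Lemma 6** (Sketches Identify Clusters). *Fix a well-behaved sequence and a window. With probability at least $1-\delta/2$, for all patterns $X,X'$ in the window, $\phi(X)$ and $\phi(X')$ match if and only if $X$ and $X'$ are in the same cluster.*

**Proof.** The counts $C_i(X)$ and $C_i(X')$ have different parities exactly when $S_i$ contains an odd number of the coordinates where $X$ and $X'$ differ. This has probability
$$\frac{1-(1-2\rho)^{\|X-X'\|_1}}2=\frac{1-e^{-\mathcal{RD}(X,X')/\Delta}}2 ,$$
which is at most $\pi_0$ within a cluster and at least $\pi_1$ across clusters.

The variance of $C_i(X)$ is at most $\mu$. By Chebyshev's inequality, $|C_i(X)-\mu|\le\nu$ with probability at least $1-\gamma$. In that case $0\le C_i(X)-a\le2\nu+1\le B^d-1$, so no clipping occurs. The same holds for $X'$.

Hence $\Pr[\phi_i(X)\ne\phi_i(X')]$ is at most $\pi_0+2\gamma=\theta-\gamma$ within a cluster, and at least $\pi_1-2\gamma=\theta+\gamma$ across clusters. The $\ell$ positions are independent. By Hoeffding's inequality, a given pair violates the claim with probability at most $e^{-2\gamma^2\ell}\le\delta/(2t_m^2)$. There are at most $t_m^2$ pairs. ◀

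## 4 Layer 2: Reading the Sketch via Radix Search

A gate can compare a count with a threshold, but cannot take its parity. This layer finds the $d$ base-$B$ digits of each clipped count, most significant first. Since $B$ is even, the last digit determines the parity.

**Layer Description.** Fix an integer $h\in[1,\ell_0]$. Set $g=\lceil\ell_0/h\rceil$ and $\ell=gh$, so that $\ell_0\le\ell<2\ell_0$. The counts are processed in $h$ batches of $g$. The state of this layer consists of:

- A unary *digit counter* $e\in\{0,\dots,d-1\}$, incremented modulo $d$ in every step.
- A unary *batch counter* $b\in\{0,\dots,h-1\}$, incremented modulo $h$ in the steps with $e=d-1$.
- Unary registers $y_{u,0},\dots,y_{u,d-1}$ with range $\{0,\dots,B-1\}$, for each $u\in[g]$.
- Two buffers $Y,Y'\in\{0,1\}^\ell$.

From any state, the pair $(b,e)$ cycles through all its values with period $L=hd$. A *frame* is a block of $L$ steps beginning with $(b,e)=(0,0)$. Its *result* is the content of $Y$ after its last step.

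A step with pattern $X$ does the following. All reads of the state refer to its value at the start of the step.

1. For each $b'\in\{0,\dots,h-1\}$, $u\in[g]$ and $j\in[B-1]$, a *sensor* gate $s_{b',u,j}$ tests whether
$$C_{b'g+u}(X)-a\ \ge\ \sum_{e'<e}y_{u,e'}B^{d-1-e'}+jB^{d-1-e}.\tag{1}$$
2. For each $u$, the bits $s_{b,u,1},\dots,s_{b,u,B-1}$ are written into $y_{u,e}$.
3. If $e=d-1$, then for each $u$ the bit $Y(bg+u)$ is set to $1$ if $\sum_j(-1)^{j+1}s_{b,u,j}\ge1$, and to $0$ otherwise.
4. If $(b,e)=(0,0)$, then $Y$ is copied to $Y'$. If in addition $Y=Y'$, a *request* with *key* $Y$ is passed to the third layer in this same step.

**Size.** The right side of (1) is a fixed integer combination of the $d$ indicators $[e=e']$ and the $gd(B-1)$ conjunctions of a bit of $y_{u,e'}$ with $[e'<e]$. Once these are computed, each sensor is a single gate. The sensors are the only gates that read $X$. They lie on one level and give $X$ weights in $\{0,1\}$.

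Selecting the sensors of batch $b$ takes $O(\ell B)$ AND and OR gates. The conditional writes, the counters and the test $Y=Y'$ take $O(gdB+\ell)$ gates. The layer therefore has constant depth and size $O(\ell B+gdB)$.

**Layer Analysis.**

▶ **Lemma 7** (One Frame). *If all steps of a frame read the same pattern $X$, the result of the frame is $\phi(X)$, whatever the registers and buffers held before.*

**Proof.** Fix a batch $b$ and $u\in[g]$. Let $i=bg+u$ and $v=v_i(X)$. We show by induction on $e$ that step $(b,e)$ writes into $y_{u,e}$ the base-$B$ digit of $v$ with place value $B^{d-1-e}$.

The right side of (1) lies in $[1,B^d-1]$, so replacing the left side by $v$ does not change the outcome. By induction, the sum over $e'<e$ is the contribution of the higher digits of $v$. Hence $s_{b,u,j}=1$ exactly when $j$ is at most the current digit, which completes the induction.

When $e=d-1$, the alternating sum in item 3 is therefore the parity of the last digit. This is $v\bmod2$ because $B$ is even. ◀

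A frame during which the input changes may have a meaningless result. Item 4 keeps such results out of the memory.

▶ **Corollary 8** (Valid Requests). *Consider two consecutive frames and the step that follows them.*

*(i) If both frames read only $X$, this step issues a request with key $\phi(X)$.*

*(ii) If at least one of the frames reads only $X$, any request issued in this step has key $\phi(X)$.*

**Proof.** At the start of this step, $Y'$ and $Y$ hold the results of the two frames. A request is issued exactly when they are equal. Apply Lemma 7. ◀

## 5 Layer 3: Move-to-Front Mapping

This layer assigns outputs to keys. It stores keys in order of most recent use. Stale or corrupted keys then lie behind all the keys of the current window and cannot interfere with them.

A window contains at most $t_m$ clusters, so if $k>t_m$ we use only $t_m$ of the outputs. We may therefore assume $k\le t_m$ when building this layer.

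### 5.1 Complete Description of the Mapping

The state consists of a unary *probe counter* $\xi\in\{0,\dots,k-1\}$, incremented modulo $k$ in every step, and $k$ *cells*. Each cell holds an $\ell$-bit key and a *label*, which is a binary number with $\lceil\log_2(k+1)\rceil=O(\ell)$ bits.

**Serving a Request.** Given a request with key $Y$, let $i^*$ be the first cell whose key matches $Y$. If there is none, let $i^*=k$. The label of cell $i^*$ is the *answer*. The contents of cells $1,\dots,i^*-1$ move to cells $2,\dots,i^*$. Cell $1$ receives the key $Y$, with the answer as its label. In a step without a request, nothing moves.

**Repairing the Labels.** If no cell has label $\xi+1$ at the start of a step, the step performs a *reset*: it sets the label of cell $i$ to $i$ for every $i$. This overrides any other change to the labels.

**The Output.** Output bit $j$ of a step is $1$ exactly when the new label of cell $1$ is $j$.

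**Size.** The $k$ match bits take $O(k\ell)$ gates for the bitwise differences and one further gate per cell. The condition $i\le i^*$ says that none of the first $i-1$ cells matches, which is one gate. The indicators $[i=i^*]$ follow from these. Selecting the answer, shifting and resetting take $O(k\ell)$ gates. Testing a label for equality with $\xi+1$, or with a constant, takes two inequalities and a conjunction. The layer has constant depth and size $O(k\ell)$.

### 5.2 Correctness

▶ **Lemma 9** (Recovery). *From any state, after $k$ steps the labels form a permutation of $[k]$. From the all-zero state this takes one step. Once the labels form a permutation, they continue to do so and no reset occurs.*

**Proof.** Serving a request only permutes the labels. If they do not form a permutation of $[k]$, then some value in $[k]$ is absent, and it stays absent until a reset. The probe reaches this value within $k$ steps. In the all-zero state every value in $[k]$ is absent. A reset produces a permutation, after which every probe succeeds. ◀

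▶ **Lemma 10** (Consistent Answers). *Suppose the labels form a permutation of $[k]$ and the stored keys are arbitrary. Consider a sequence of consecutive requests, divided into at most $k$ classes so that two of their keys match if and only if the requests are in the same class. Then two of these requests get the same answer if and only if they are in the same class.*

**Proof.** We maintain the following invariant. After a prefix of the sequence in which $r$ classes have occurred, cells $1,\dots,r$ hold keys from this prefix, one from each class. Moreover, the label of each of these cells was the answer to every request of its class so far. For the empty prefix there is nothing to prove.

Suppose the next request is from a class that has occurred. Exactly one of the first $r$ cells matches it, so that cell is $i^*$. The request gets the label of its class, the key of the class is refreshed, and the first $r$ cells are reordered.

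Suppose instead that the class is new. Then $r<k$ and none of the first $r$ cells matches, so $i^*>r$. The old classes move to cells $2,\dots,r+1$ with their labels, and the new class takes cell $1$.

The invariant is preserved in both cases. Distinct cells have distinct labels, so the lemma follows. ◀

**Proof of Theorem 3.** Together the three layers form a machine of constant depth $c$ and size
$$G=O(k\ell+\ell B+gdB).\tag{2}$$
Set $t_p=3c(L+1)=O(hd)$. Apply Lemma 5 with $\varepsilon$ so small that any given $t_m+2t_p+c(k+1)$ rounds are free of errors with probability at least $1-\delta/2$. The choice of $\varepsilon$ does not affect the number of neurons.

Fix a well-behaved sequence and a window $W$. Let
$$t_0=\max\{0,\ \min W-t_p-c(k+1)\},\qquad t_1=\max W+t_p .$$
With probability at least $1-\delta$, the conclusion of Lemma 6 holds for $W$ and no neuron errs in rounds $t_0+1,\dots,t_1$. Assume both, and take the run given by Lemma 5. The rest of the argument is deterministic.

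*The relevant rounds.* We may assume that some round is settled for $W$. Let $\tau_1$ and $\tau_2$ be the first and last such rounds, and put $J=[\tau_1-t_p,\tau_2]$. Then $J\subseteq[t_s,t_1]$.

Every pattern shown in $J$ is also shown in $W$. Indeed, a round of $J$ before $W$ lies in $[\tau_1-t_p,\tau_1]$, an interval that meets $W$ and on which the input is constant. A round of $J$ after $W$ lies in $[\tau_2-t_p,\tau_2]$, and the same reasoning applies.

*The requests.* Call a request *internal* if its step and the two preceding frames occupy only rounds of $J$. The internal requests are consecutive.

The labels form a permutation before the first internal request, by Lemma 9. If $t_0>0$, this is because $k$ steps are completed before $J$ begins. If $t_0=0$, it is because the run starts from the all-zero state.

Two frames occupy $2cL\le t_p$ rounds, so the input changes at most once during them. Hence at least one of the two reads a single pattern. By Corollary 8(ii), the key of each internal request is $\phi(X)$ for some pattern $X$ shown in $W$. Take the cluster of $X$ as the class of the request, which is well defined by Lemma 6. By Lemmas 6 and 10, two internal requests get the same answer exactly when they have the same cluster.

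*The outputs.* Let $\tau$ be settled for $W$, and let step $i$ be the one displayed in round $\tau$. This step ends before $\tau$ and begins after round $\tau-2c-2\ge\tau-3c$. Let $i'\le i$ be the last step that begins a frame, so $i'>i-L$. The two frames before step $i'$ begin after round $\tau-3c-3cL=\tau-t_p$, and so they read only $Z_\tau$.

By Corollary 8(i), step $i'$ issues an internal request with key $\phi(Z_\tau)$. No other request and no reset occurs from then through step $i$. So exactly one output fires in round $\tau$, namely the answer to this request.

Thus two settled rounds have the same output exactly when their patterns are in the same cluster. Patterns at distance at least $\Delta$ lie in different clusters, and patterns at distance at most $\Delta/\alpha$ lie in the same cluster. Definition 2 follows.

*The parameters.* Recall that $\ell=O(\log(t_m/\delta))$. For (b), take $h=1$. Then $g=\ell$, so (2) is $O((k+dB)\ell)$ with $B=O(\Delta^{-1/(2d)})$, and $t_p=O(d)$.

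For (a), take $d=\lceil\log_2(2\nu+2)\rceil=O(\log(1/\Delta))$, so that $B=2$. Take $h=\min\{\ell_0,\lceil d/k\rceil\}$. Either $g=1$ or $gd=\ell d/h\le k\ell$. Hence (2) is $O(k\ell+d)$, and $t_p=O(hd)=O(d+d^2/k)$. ◀

## 6 Lower Bounds

**Words.** We encode a *word* $x\in\{0,1\}^p$ as the pattern consisting of $x$, its complement, and $n-2p$ zeros. Words at Hamming distance $H$ then have relative distance $2H/p$. If an input sequence uses fewer than $k$ centers, we add centers with disjoint supports among the last $n-2p\ge kp$ inputs. These are never shown.

A *presentation* shows one word for $t_p+1$ rounds. The *response* is the output vector in the last of these rounds. Presentations start in round $0$, and the final word is held forever. We apply Definition 2 only to the window $[0,t_m-1]$.

**Fixing the Randomness.** The firing rule can be realized by drawing independent logistic variables $\zeta_{u,t}$ of scale $\lambda$, and letting $u$ fire in round $t$ exactly when $\mathrm{pot}(u,t)\ge\zeta_{u,t}$. Let $\omega$ consist of these variables, the weights and the biases. Given $\omega$, the network is deterministic. If we also fix the round and the previous configuration, then the firing of each neuron is a linear threshold function of the word shown in the previous round.

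### 6.1 The Cost of Memory

Let $P$ be a symmetric stochastic matrix on a finite set, and let $f$ be any function on that set. Call a point $x$ *$(r,\eta)$-robust for $f$* if
$$\Pr_{y\sim P^j(x,\cdot)}[f(y)\ne f(x)]\le\eta\qquad\text{for all }j=0,\dots,r .$$
The next lemma says that a walk from a random point rarely both starts at a robust point and changes the value of $f$, even when it is several times longer than $r$.

▶ **Lemma 11** (Robust Separation Is Rare). *Let $1\le r\le s$ be integers, let $x$ be uniform, and let $x'\sim P^s(x,\cdot)$. For every $f$,*
$$\Pr\big[x\text{ is }(r,\eta)\text{-robust for }f\text{ and }f(x')\ne f(x)\big]\le4e^{-r^2/(2s)}+3^r\eta .$$

The proof is in Appendix A.2. A clustering network must bring about this rare event for $\Omega(k)$ independent pairs at once, and so it needs many configurations.

▶ **Lemma 12.** *Under the hypotheses of Theorem 4(a), $N=\Omega(k\log(t_m/\delta))$.*

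**Proof.** Set
$$m=\lfloor k/2\rfloor,\quad M=\lfloor\sqrt{t_m}\rfloor,\quad\varepsilon=\frac{2\delta}M,\quad r=\Big\lfloor\tfrac14\log_2\tfrac1\varepsilon\Big\rfloor,\quad s=\lceil4\alpha\rceil r,\quad\eta=8(r+2)\varepsilon .$$
Then $r=\Theta(\log(t_m/\delta))$, and by choosing $C_\alpha$ large we may assume that $r$ exceeds any given constant. Since $\varepsilon\le16^{-r}$, we have $3^r\eta\le e^{-r}$, and in particular $\eta<1$. Since $s\le5\alpha r$, the bound in Lemma 11 is at most $\kappa:=5e^{-r/(10\alpha)}<1$.

Let $P$ flip each bit of a word independently with probability $(1-e^{-2\Delta/s})/2$. Then $P^j$ flips each bit independently with probability $(1-e^{-2\Delta j/s})/2$.

*The input.* Draw $m$ independent pairs $(x_i,x_i')$, with $x_i$ uniform and $x_i'\sim P^s(x_i,\cdot)$. Present these $2m$ centers. Then present $M$ *tests*, which are independent given the centers. A test picks $i\in[m]$ and a type $j\in\{0,\dots,r,*\}$ uniformly. If $j=*$, it shows $x_i'$, and its center is $x_i'$. Otherwise it shows a sample from $P^j(x_i,\cdot)$, and its center is $x_i$. All of this takes at most $(k+M)(t_p+1)\le t_m$ rounds.

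The relevant Hamming distances are binomial:

- Between $x_i$ and $x_i'$, the mean is $p(1-e^{-2\Delta})/2\ge0.63\Delta p$, because $\Delta\le1/2$.
- Between centers of different pairs, the mean is $p/2\ge\Delta p$.
- Between a test and its center, given the type, the mean is at most $\Delta pr/s\le\Delta p/(4\alpha)$.

We need the first two kinds to be at least $\Delta p/2$ and the third to be at most $\Delta p/(2\alpha)$. By Chernoff bounds, each of these at most $k^2+M\le2t_m^2$ conditions fails with probability $e^{-\Omega(\Delta p/\alpha)}$. By the assumption on $p$, they all hold with probability at least $1-\delta$. The sequence is then well-behaved.

*One reliable test.* Call a test *wrong* if its response differs from the original response to its center. With probability at least $1-2\delta$, the two centers of each pair get different responses and no test is wrong. Fix $\omega$ so that this still holds with probability at least $1-2\delta$ over the input.

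Let $E_u$ be the event that the centers of each pair get different responses and no test before the $u$th is wrong. The events "$E_u$ holds and test $u$ is wrong" are disjoint, and their total probability is at most $2\delta$. Fix $u\in[M]$ for which this event has probability at most $\varepsilon$.

Let $R$ be the conditional probability that test $u$ is wrong, given everything drawn before it. We have $\Pr[E_u]\ge4/5$, and Markov's inequality gives $\Pr[E_u\text{ and }R>4\varepsilon]\le1/4$. So with probability at least $1/2$,
$$E_u\text{ holds and }R\le4\varepsilon.\tag{3}$$

*Counting configurations.* For a configuration $\sigma$, let $f_\sigma(y)$ be the response when test $u$ shows $y$ and the configuration in its first round is $\sigma$. Since $\omega$ and $u$ are fixed, this is a fixed family of $2^{N+k}$ functions. The configuration $\sigma$ that actually occurs is determined by the earlier presentations.

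Suppose (3) holds. For at least $m/2$ indices $i$, test $u$ is wrong with probability at most $8\varepsilon$ given that it picks $i$. For such an $i$, it is wrong with probability at most $\eta<1$ given each of the $r+2$ types. Types $0$ and $*$ show $x_i$ and $x_i'$ themselves. So $f_\sigma(x_i)$ and $f_\sigma(x_i')$ equal the original responses, and hence they differ. Types $0,\dots,r$ now show that $x_i$ is $(r,\eta)$-robust for $f_\sigma$.

On the other hand, fix any $\sigma$ and any set of at least $m/2$ indices in advance. By Lemma 11 and the independence of the pairs, all these indices have both properties with probability at most $\kappa^{m/2}$. A union bound gives
$$\tfrac12\le2^{N+k}\cdot2^m\cdot\kappa^{m/2}.$$
Therefore $N\ge\frac m2\big(\frac r{10\alpha}-3\big)-m-k-1$. Since $m\ge k/3$ and $r$ is large, this is $\Omega(kr)$. ◀

### 6.2 The Cost of Resolution

The dependence on $\Delta$ comes from the way neurons read their input. We use the following theorem.

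▶ **Theorem 13** (Peres [13]). *Let $f$ be a linear threshold function on a Boolean cube. Let $x$ be uniform, and obtain $x'$ by flipping each bit of $x$ independently with probability $\epsilon\le1/2$. Then $\Pr[f(x)\ne f(x')]\le2\sqrt\epsilon$.*

▶ **Lemma 14.** *Under the hypotheses of Theorem 4(b), let $N'=N+k$ and $T=2t_p+1$. Then*
$$\text{(i)}\quad4TN'2^{N'}\ge\Delta^{-1/2},\qquad\qquad\text{(ii)}\quad8TN'\ge\Delta^{-1/(2T)} .$$

**Proof.** Let $x$ be a uniform word, and obtain $x'$ by flipping each bit independently with probability $\Delta$. Their relative distance is at least $\Delta$, except with probability $e^{-\Delta p/8}\le1/10$.

Run the network twice with the same $\omega$. The first run shows $x$ throughout. The second presents $x$ and then $x'$. The two runs agree in round $t_p$. If both are correct and the words are $\Delta$ apart, the first repeats that output in round $T$ and the second does not. So the runs differ in round $T$ with probability at least $1-2\delta-1/10\ge1/2$. Fix an $\omega$ for which this holds over the choice of $(x,x')$.

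Write $F_t(\sigma,y)$ for the configuration in round $t$ when round $t-1$ has configuration $\sigma$ and word $y$. Each of the $N'$ coordinates of $F_t(\sigma,\cdot)$ is a linear threshold function.

(i) If the runs differ, then $F_t(\sigma,x)\ne F_t(\sigma,x')$ for some $t\in[T]$ and some $\sigma$. By Theorem 13 and a union bound, $1/2\le TN'2^{N'}\cdot2\sqrt\Delta$.

(ii) Following [3], we generate $(x,x')$ through nested random subcubes. Let $\pi=(2\Delta)^{1/T}\le1$ and $Q_0=\{0,1\}^p$. To obtain $Q_t$ from $Q_{t-1}$, independently keep each free coordinate free with probability $\pi$, and otherwise fix it to a uniform bit. Given the subcubes, independently draw $y_t$ uniformly from $Q_t$ for each $t\in[T]$, and draw $x$ and $x'$ uniformly from $Q_T$. A coordinate is free in $Q_T$ with probability $2\Delta$, so $(x,x')$ has the required distribution.

Define a reference trajectory by $\sigma_0=0$ and $\sigma_t=F_t(\sigma_{t-1},y_t)$. Condition on $Q_0,\dots,Q_{t-1}$ and $y_1,\dots,y_{t-1}$, which fixes $\sigma_{t-1}$. Under this conditioning, $y_t$ is uniform in $Q_{t-1}$, and $x$ is obtained from it by flipping each free coordinate of $Q_{t-1}$ independently with probability $\pi/2$. Theorem 13, applied on $Q_{t-1}$, gives
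$$\Pr[F_t(\sigma_{t-1},x)\ne\sigma_t]\le2N'\sqrt{\pi/2}\le2N'\Delta^{1/(2T)} .$$
The same bound holds for $x'$. If none of these $2T$ events occurs, then both runs follow the reference trajectory and agree in round $T$. Hence $1/2\le4TN'\Delta^{1/(2T)}$. ◀

**Proof of Theorem 4.** Part (b) is Lemma 14(ii).

For (a), Lemma 12 gives $N=\Omega(k\log(t_m/\delta))$. Since $T\le t_m$, it follows that $k+\log T=O(N)$. The hypotheses of (a) imply those of (b), so Lemma 14(i) gives $\log(1/\Delta)=O(N+k+\log T)=O(N)$. Adding the two bounds completes the proof. ◀

### 6.3 The Closeness Threshold

▶ **Observation 15.** *Let $\alpha\le4$, $k\ge2$, $n\ge(k+2)p$ and $t_m\ge4(t_p+1)$, and suppose $\Delta p/8$ is an integer. No network of any size solves the clustering problem with $\delta<1/2$.*

**Proof.** For $j=0,\dots,4$, let $u_j$ be the word whose ones are its first $j\Delta p/8$ bits. Then $\mathcal{RD}(u_i,u_j)=|i-j|\Delta/4$.

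The sequence of presentations $u_1,u_3,u_2$ is well-behaved with center $u_2$, and it forces equal responses to $u_1$ and $u_3$. The sequence $u_1,u_3,u_0,u_4$ is well-behaved with centers $u_0,u_4$, and it forces different responses to $u_1$ and $u_3$. The first two responses have the same joint distribution in both cases. Hence $2(1-\delta)\le1$. ◀

## A Additional Proofs

### A.1 Proof of Lemma 5

We first build a deterministic network with unrestricted signs. We then convert it to the model of Section 2.

**The Deterministic Network.** Use one neuron per gate, and let level $1$ read the state from level $c$. Starting from the contents of level $c$ in any round, the network performs one step of the machine every $c$ rounds. It thus carries $c$ interleaved runs. A clock selects one of them for display.

The clock has neurons $r_1,\dots,r_c$. Neuron $r_1$ fires exactly when none of $r_1,\dots,r_{c-1}$ fired in the previous round. Neuron $r_{i+1}$ fires exactly when $r_i$ fired in the previous round.

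Start from any configuration in a round $t^*$. If $r_1$ is silent in rounds $t^*+1,\dots,t^*+c-1$, then $r_1,\dots,r_{c-1}$ are all silent in the last of these rounds, and $r_1$ fires next. So $r_1$ fires in some round $t_s+1$ with $t^*\le t_s\le t^*+c-1$. By its rule, $r_1,\dots,r_{c-1}$ were silent in round $t_s$, so no other clock neuron fires in round $t_s+1$.

From then on a single spike circulates. Neuron $r_c$ fires in the rounds $t_s+(i+1)c$ for $i\ge0$, and $r_1$ fires one round later. If $t^*=0$ and all neurons start silent, we can take $t_s=0$.

We select the run that starts from level $c$ in round $t_s$. Let $o_j$ be the $j$th output gate on level $c$. Add a neuron $z_j$ that computes the AND of $o_j$ and $r_c$. Let $q_j$ fire exactly when $2z_j+q_j-r_1\ge1$ held in the previous round.

In round $t_s+(i+1)c+1$, the neuron $z_j$ holds output bit $j$ of step $i$, and $r_1$ fires. So $q_j$ takes the value of this bit in the next round. It keeps the value for $c$ rounds in total, because $z_j$ and $r_1$ are silent in between.

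**Signs.** Replace each auxiliary neuron by an excitatory and an inhibitory twin with identical incoming weights and bias. Positive edges leave from the first twin and negative edges from the second. Input and output neurons already have only nonnegative outgoing weights.

**Noise and Biases.** Implement a test $\sum_vw_vv\ge\vartheta$ by the potential $K(\sum_vw_vv-\vartheta+\frac12)$. Its absolute value is at least $K/2$, so the neuron errs with probability at most $e^{-K/(2\lambda)}$. Choose $K$ to make this at most $\varepsilon$.

If the resulting bias $\beta$ is negative, replace it by $0$ and add $|\beta|/p$ to the weight from every input neuron. Exactly $p$ inputs fire in every round, so the potential is unchanged.

Twins always have the same potential, so they agree in every error-free round. They also agree in round $0$. Suppose no neuron errs in rounds $t_0+1,\dots,t_1$. Then the network follows the deterministic one from its configuration in round $t^*=t_0+1$. If $t_0=0$, it does so from the all-zero configuration in round $t^*=0$. This gives the stated bounds on $t_s$. ◀

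### A.2 Proof of Lemma 11

**A Polynomial Approximation.** We recall the approximation of $z^s$ from [14, Theorem 3.2]. Let $T_j$ be the Chebyshev polynomials, with $T_{-j}=T_j$. They satisfy $zT_j=(T_{j+1}+T_{j-1})/2$. By induction, $z^s=\mathbb E[T_D(z)]$, where $D$ is a sum of $s$ independent uniform signs. Define
$$\chi(z)=\mathbb E\big[T_D(z)\,\mathbf 1_{|D|\le r}\big]=\sum_{j=0}^r\chi_jz^j .$$
Since $|T_j|\le1$ on $[-1,1]$, Hoeffding's inequality gives
$$|z^s-\chi(z)|\le\Pr[|D|>r]\le2e^{-r^2/(2s)}\qquad\text{for }z\in[-1,1].\tag{4}$$
By the recurrence $T_{j+1}=2zT_j-T_{j-1}$, the absolute values of the coefficients of $T_j$ sum to at most $3^j$ for $j\ge0$. Hence $\sum_j|\chi_j|\le3^r$.

**Applying It to the Walk.** Use the inner product of the uniform distribution. Let $A$ be the set of $(r,\eta)$-robust points, and let $F_v=f^{-1}(v)$ for each value $v$ of $f$. For uniform $x$ and $y\sim P^j(x,\cdot)$, put
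$$\psi(j)=\Pr[x\in A,\ f(y)\ne f(x)]=\sum_v\big\langle\mathbf 1_{A\cap F_v},\,(I-P^j)\mathbf 1_{F_v}\big\rangle .$$
We must bound $\psi(s)$. Robustness gives $0\le\psi(j)\le\eta$ for $j\le r$. Moreover,
$$\psi(s)-\sum_{j=0}^r\chi_j\psi(j)=\sum_v\big\langle\mathbf 1_{A\cap F_v},\,U\mathbf 1_{F_v}\big\rangle,\qquad\text{where}\quad U=(1-\chi(1))I-\big(P^s-\chi(P)\big).$$
The matrix $P$ is symmetric with spectrum in $[-1,1]$, so (4) gives $\|U\|\le4e^{-r^2/(2s)}$. By the Cauchy–Schwarz inequality, the sum on the right is at most $\|U\|\sum_v\|\mathbf 1_{F_v}\|^2=\|U\|$. Therefore
$$\psi(s)\le4e^{-r^2/(2s)}+3^r\eta .$$
◀
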